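# Correlated t-Plausibility: Generalizing Words Against a Reader Who Knows the Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** A document can be sanitized truthfully by replacing its sensitive words with more general ones. t-Plausibility measures the protection by the number of texts that could have produced the result. Its existing analysis assumes independent words and ignores what a reader can learn from knowing the sanitization algorithm.

We remove both restrictions for the problem of maximizing the reader's expected uncertainty minus a generalization cost that is additive over words. A text of $m$ words may be drawn from any distribution, which the sanitizer accesses only by asking for the probabilities of generalized texts. Suppose each hypernym tree has at most $2^L$ leaves and height at most $h\le 2^{\sqrt L}$, and let $\hat h=\min(h,\sqrt L)$. We give a sanitizer that asks $O(mL^2)$ queries and comes within $O(\hat h\log(2L/\hat h^2))$ bits per word of the best sanitizer of unlimited power. We also prove that, in the worst case over long texts, this loss is optimal up to a constant factor among all sanitizers that ask $2^{o(m)}$ queries of accuracy $2^{-o(m)}$. The optimal loss is thus $\Theta(\log L)$ bits per word for redaction and $\Theta(\sqrt L)$ for deep ontologies.

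**Keywords.** Privacy, Text Sanitization, Language Models, Query Complexity

## 1 Introduction

Clinical notes and court records are most useful to researchers when what they say remains true. Anandan et al. [1] therefore proposed to protect a text by moving each sensitive word up a hypernym tree. They called the result t-plausible if at least $t$ base texts generalize to it. They refined this count into an entropy and designed search algorithms for independent words. Their paper closes by asking for an efficient way to account for relationships between terms.

Figure 1 shows why this matters. Suppose the ontology lists 64 prescription drugs and 64 chronic diseases, and each drug treats its own disease. The ontology offers 64 candidates for the text in Figure 1(b), but a physician sees only one. Generalizing the drug alone is equally useless. Generalizing both words, as in Figure 1(c), leaves 64 real candidates, although the ontology counts 4096. Whether a word is worth hiding thus depends on what else is hidden, and the relevant group of words can be as long as the text.

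> (a) Sample text: The patient takes **metformin** for **diabetes**.
>
> (b) One word generalized: The patient takes **metformin** for a **chronic disease**.
>
> (c) Both words generalized: The patient takes a **prescription drug** for a **chronic disease**.
>
> Figure 1: Two words that can only be hidden together

The sanitizer's own decisions also carry information. If it is known to generalize one diagnosis and no other, then the general term reveals that diagnosis.

This paper has two objectives: (1) to sanitize efficiently against a reader who knows both the language and the algorithm, with no assumption on how words are correlated, and (2) to determine how close to the optimum a sanitizer that queries a language model can come.

### 1.1 Problem Overview

As in [1], we assume that the sensitive terms have been located, and we treat a text as a list of $m$ such terms. A term may be a phrase or a passage, but we call it a word. The text $X$ is drawn from an arbitrary distribution $P$. The sanitizer can ask an oracle for the probability of any generalized text. The *value* of a sanitizer with output $Y$ is the reader's remaining uncertainty $H(X\mid Y)$ minus the expected cost of generalization, where cost is additive over words. Its *loss* is its shortfall per word from the best possible value.

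Let each tree have height at most $h$ and at most $2^L$ leaves. A loss of $L$ is trivial to achieve. Define

$$\gamma(h,L)=\hat h\log\frac{2L}{\hat h^2},\qquad \hat h=\min(h,\sqrt L).$$

Our main result has two halves.

- **Upper bound (Theorem 3).** For $h\le2^{\sqrt L}$, a deterministic sanitizer with $O(mL^2)$ queries has loss $O(\gamma(h,L))$ for every $P$ and every additive cost.
- **Lower bound (Theorem 4).** For fixed $h$, fixed $L\ge128$ and large $m$, every sanitizer with $2^{o(m)}$ queries of accuracy $2^{-o(m)}$ has loss $\Omega(\gamma(h,L))$ on some instance.

The loss does not grow with the length of the text or with the range of its correlations, and it is a vanishing fraction of $L$. In the worst case, raising the number of queries from linear to subexponential improves it by at most a constant factor.

Section 2 reviews earlier work. Section 3 defines plausibility for an informed reader and studies a fixed threshold $t$. That version is hard in general, but it has an approximate solution for hidden Markov models. Section 4 puts a price on generalization and proves the upper bound. Section 5 proves the lower bound, and Section 6 discusses what the guarantees leave open.

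## 2 Related Work

The closest work is t-plausibility itself [1]. Anandan and Clifton [2] showed that relationships between terms help an adversary undo generalization. Other privacy models for documents use an external database of entities [7] or the information that terms carry about protected concepts [19]; Lison et al. [15] survey the area. Language models have since proved effective at inferring personal attributes from text [21]. Pilán et al. [18] use such a model as a simulated attacker to select truthful generalizations one span at a time, and they evaluate the method empirically. Attacks that exploit knowledge of the algorithm are well known for tables [8, 23].

In information theory, conditional entropy is a standard measure of privacy [20]. Maximizing it under a cost is a rate-distortion problem. Blahut's algorithm [6] solves that problem, but here it would have to list all texts. Ye, Cho and El Rouayheb [24] and Massny et al. [16] study the redaction of correlated sequences and prove optimality results for Markov chains. They protect designated positions, which is a different goal from ours. The form of our upper bound recalls Ziv's result [25] that, under squared error, a simple quantizer is within a constant number of bits per sample of the optimum for every source. Our oracle is the hypernym-tree version of the counting oracle with which Anari, Gao and Rubinstein [3] model any-order language models.

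Our algorithm builds on submodular minimization. Entropy is submodular [13]. Submodular functions can be minimized using Edmonds' greedy vectors [10], also on products of chains [5] and, approximately, with nearly linearly many queries [4]. This would suffice if the generalization levels were chosen before seeing the text. The surprisal of a given text, however, is not submodular. It also need not satisfy the multiplicative relaxations studied in [11]. Information inequalities are known to hold approximately for individual strings [14]. Our task is to control the error over all the choices of an adaptive search, and to show that the resulting error is unavoidable. We also use multiplicative weights [12], the idea of planting a random solution that an oracle conceals (as in [22]), and the comparison of transcript probabilities from [17].

In summary, we know of no earlier efficient text sanitizer with a near-optimality guarantee under arbitrary correlations, and of no matching lower bound.

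## 3 t-Plausibility Against an Informed Reader

Section 3.1 fixes notation, and Section 3.2 defines plausibility. Sections 3.3 and 3.4 consider the problem of meeting a given threshold at the least cost.

### 3.1 Basic Notation and Terminology

We write $\log$ for the base 2 logarithm, and $a_+=\max(a,0)$.

- The ontology is a list of trees $o_1,\dots,o_m$, each of height at most $h$ with at most $2^L$ leaves, where $h,L\ge1$. The volume $\mathrm{vol}(v)$ of a node is the number of leaves below it.
- A text $x$ has one leaf from each tree. A generalized text $y$ has one node from each tree. We write $y'\triangleleft y$ if every $y_i$ equals $y'_i$ or is an ancestor of it.
- A language model is a distribution $P$ on texts, and $X\sim P$. We put $P(y)=\Pr[X\triangleleft y]$ and $f(y)=-\log P(y)$.
- An oracle of accuracy $\eta$ is a function that, given any $y$, returns $f(y)$ within $\pm\eta$.
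- A cost is a function $c(x,y)=\sum_i c_i(x_i,y_i)$ with $c_i\ge0$. Examples are the number of suppressed words, the nominal entropy $\sum_i\log\mathrm{vol}(y_i)$, and the uniformity penalty $\sum_i(\log\mathrm{vol}(y_i)-\frac{\log t}{m})^2$ of [1].
- A sanitizer is a possibly randomized map from $X$ to some $Y$ with $X\triangleleft Y$.

A text has at most $S=(h+1)^m$ generalizations. Hence

$$\sum_y P(y)\le S. \tag{1}$$

For a random variable $Z$, we write $Z\preceq a$ if $\mathbb E\,2^Z\le2^a$. Suppose $Z_1\preceq a_1,\dots,Z_r\preceq a_r$, with any dependence among them. Hölder's inequality gives $\mathbb E\,2^{\sum_j(Z_j-a_j)/r}\le1$. By the inequalities of Jensen and Markov,

$$\mathbb E\sum_j Z_j\le\sum_j a_j,\qquad \Pr\Big[\sum_jZ_j>\sum_ja_j+r\log\tfrac1\delta\Big]\le\delta. \tag{2}$$

### 3.2 Face Value and Real Plausibility

**Definition 1.** The *face value* of $y$ for $x$ is $\varphi(x,y)=\log\frac{P(y)}{P(x)}$. The *real plausibility* under a given sanitizer is $\rho(x,y)=-\log\Pr[X=x\mid Y=y]$. The sanitizer is *$(t,\delta)$-plausible* if $\Pr[\rho(X,Y)<\log t]\le\delta$.

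For independent uniform words, $2^\varphi$ is the count used in [1]. If $P$ is uniform on a set of meaningful texts, $2^\varphi$ counts the meaningful candidates. Real plausibility also accounts for the algorithm, and $\mathbb E\,\rho(X,Y)=H(X\mid Y)$.

**Example 1.** Let the text be one of 64 equally likely diseases. Suppose the sanitizer replaces "diabetes" by the root and leaves every other disease unchanged. The root then has face value 6 and real plausibility 0. □

The next lemma bounds the difference between the two measures. For an output $y$, let $\Lambda(y)=\log\frac{P(y)}{\Pr[Y=y]}$.

**Lemma 1.** For every sanitizer:

(a) $\rho(X,Y)-\varphi(X,Y)\preceq0$.

(b) $\Lambda(Y)\preceq\log S$, and $-\log\Pr[X\triangleleft y'\mid Y=y]\ge f(y')-f(y)-\Lambda(y)$ for all $y'$. In particular, $\rho(x,y)\ge\varphi(x,y)-\Lambda(y)$.

*Proof.* We have $\mathbb E\,2^{\rho-\varphi}\le\sum_y\Pr[Y=y]\sum_{x\triangleleft y}P(x)/P(y)=1$. By (1), $\mathbb E\,2^{\Lambda(Y)}\le\sum_yP(y)\le S$. The remaining claim follows from $\Pr[X\triangleleft y'\mid Y=y]\le P(y')/\Pr[Y=y]$. □

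### 3.3 Hardness of a Fixed Threshold

The direct analogue of the t-PAT problem of [1] asks for the cheapest $(t,\delta)$-plausible sanitizer. With correlated words, this is hard to approximate even if almost all of the plausibility may be given up.

**Theorem 1.** Let $h=1$, let words be strings of $L=m^2$ bits, and let the cost be the number of suppressed words. There is a family of succinctly described models, with $P(y)$ computable in polynomial time, for which the following holds unless NP = RP. For no constant $a$ is there a randomized polynomial-time sanitizer that is always $(2,\frac12)$-plausible and has expected cost at most $a$ times that of the cheapest $(2^L,0)$-plausible sanitizer.

*Proof.* Unless NP = RP, the minimum distance $d$ of a binary linear code cannot be approximated within any constant factor in randomized polynomial time [9]. Given a nonzero code of length $m$, let the words of $X$ be the rows of an $m\times L$ matrix whose columns are independent uniform codewords. Gaussian elimination computes $P(y)$.

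Always suppressing the support of one minimum-weight codeword is $(2^L,0)$-plausible and costs $d$. If a suppressed set contains the support of no nonzero codeword, the other words determine $X$, and $\rho=0$. So with probability at least $\frac12-\frac14$, the supposed sanitizer suppresses at most $4ad$ positions that contain such a support. Gaussian elimination then finds a nonzero codeword of weight at most $4ad$. □

### 3.4 A Fixed Threshold for Hidden Markov Models

A fixed threshold becomes tractable, up to a factor $S/\delta^2$ in $t$, when the model allows us to sum over all generalizations of a text.

**Theorem 2.** Let $P$ be an explicitly given hidden Markov model, and let the costs be polynomially bounded integers. Given $t$ and $\delta$, there is a sanitizer using polynomially many arithmetic operations with the following property. Suppose some sanitizer with output $Y'$ is $(tS/\delta^2,\delta)$-plausible. Then ours is $(t,3\delta)$-plausible, and $c(X,Y)\le c(X,Y')$ with probability at least $1-2\delta$.

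*Proof.* Let $A_k(x)$ be the sum of $P(y)$ over the generalizations of $x$ with cost at most $k$. Find the least $k$ with $A_k(x)\ge(tS/\delta)P(x)$, and release one of these generalizations with probability $P(y)/A_k(x)$. If there is no such $k$, release the roots. A forward recursion over position, hidden state and accumulated cost computes every $A_k(x)$, and a backward pass draws the sample.

When $k$ exists,

$$\Pr[X=x\mid Y=y]=\frac{P(x)\,2^{\Lambda(y)}}{A_k(x)}\le\frac{\delta\,2^{\Lambda(y)}}{tS}.$$

By Lemma 1(b), the right side exceeds $1/t$ with probability at most $\delta$. By Lemma 1(a), $P(Y')\ge(tS/\delta)P(X)$ with probability at least $1-2\delta$. In that event $k$ exists and $k\le c(X,Y')$. □

## 4 t-PAT Revisited: A Price for Generalization

In view of Theorem 1, for general models we let the user set an exchange rate between privacy and cost in place of a threshold. We absorb the rate into $c$, so that costs are measured in bits.

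**Definition 2 (Priced t-PAT).** The *value* of a sanitizer is $H(X\mid Y)-\mathbb E\,c(X,Y)$. Its *loss* is the supremum of the values of all sanitizers minus its own value, divided by $m$.

The supremum includes sanitizers that know $P$ completely and have unlimited time.

**Theorem 3 (Upper Bound).** There is a deterministic sanitizer that asks $O(mL^2)$ queries to an oracle of accuracy $\eta\le1/h$, and a number $\Gamma=O(\gamma(h,L)+\log(h+1))$, such that the following hold for every ontology, model and cost.

(a) Its loss is at most $\Gamma$.

(b) Let any other sanitizer have output $Y'$ and real plausibility $\rho'$. With probability at least $1-\delta$,
$$\rho(X,Y)-c(X,Y)\ \ge\ \rho'(X,Y')-c(X,Y')-m\Gamma-5\log\tfrac1\delta .$$

(c) With probability at least $1-\delta$, the text $x$ and its output $y$ satisfy, for all $y'$ with $x\triangleleft y'\triangleleft y$,
$$-\log\Pr[X\triangleleft y'\mid Y=y]\ \ge\ c(x,y)-c(x,y')-m\Gamma-5\log\tfrac1\delta .$$

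If $h\le2^{\sqrt L}$, then $\log(h+1)\le2\hat h$, so $\Gamma=O(\gamma(h,L))$.

Part (c) is a correlated counterpart of uniform plausibility. Take $c=\lambda\sum_i\log\mathrm{vol}(y_i)$. Then every group of generalized words really hides at least $\lambda$ times its nominal entropy, up to the additive term.

We describe the search in Section 4.1 and establish two lemmas in Section 4.2. The proof of the theorem follows in Section 4.3.

### 4.1 Schedules and the Search Algorithm

Inside the algorithm, we repeat leaves until all have depth exactly $h$. For $\ell\in\{0,\dots,h\}^m$, let $x[\ell]$ replace each $x_i$ by its ancestor at depth $\ell_i$. For the given text, write $c_i(j)$ for the cost of depth $j$ at position $i$. Maximizing face value minus cost is the same as minimizing

$$F(y)=f(y)+c(x,y)$$

over the generalizations of $x$.

**Example 2.** Suppose each of two words has probability $1/4$, but they occur together with probability $2^{-100}$. Revealing either has surprisal 2, and revealing both has surprisal 100. So $\ell\mapsto f(x[\ell])$ can be far from submodular. However, such a text is rare under the very model that defines $f$. Our analysis rests on this observation. □

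A *schedule* is a chain $\ell^1\le\dots\le\ell^K$ of depth vectors. There are $B^m$ schedules, where $B=\binom{h+K}{h}$. A schedule defines a walk that starts at the roots, passes through $x[\ell^1],\dots,x[\ell^K]$, and ends at $x$. Between two stops, the walk treats the words from left to right. Each step moves one word down one level.

We *charge* each step the increase in $f$ that it causes, which is nonnegative. Let $w_i(j)$ be the total charge of the first $j$ steps of word $i$. The charges telescope, so

$$f(x[\ell^k])=\sum_iw_i(\ell_i^k),\qquad f(x)=\sum_iw_i(h). \tag{3}$$

Algorithm 1 keeps a distribution over depths for each word. In each round, it turns these distributions into a schedule, walks the schedule, and updates the distributions using the charges.

**Algorithm 1** Schedule_Search$(x,o,c)$

**Require:** a text $x$, trees $o$ of height $h$, a cost $c$, and an oracle for $f$

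1. Set $K=\lceil L/h\rceil$, $T=\lceil K^2\ln(h+1)\rceil$ and $\beta=4/(KL)$.
2. For $r=1,\dots,T$, perform steps 3–6.
3. For each $i$, form the distribution $z_i^r(j)\propto\exp\big(-\beta\,[\,r\,c_i(j)+\sum_{r'<r}g_i^{r'}(j)\,]\big)$ on $\{0,\dots,h\}$.
4. For $\xi\in(0,1)$ and $1\le k\le K$, let $\ell_i^k$ be the least $j$ with $z_i^r(0)+\dots+z_i^r(j)\ge(k-\xi)/K$. Choose $\xi$ to minimize $\sum_kc(x,x[\ell^k])$.
5. Walk this schedule and compute the charges from the oracle's answers, replacing negative charges by 0. Let $g_i^r(j)$ be the minimum of $L$ and the sum of the first $j$ computed charges of word $i$.
6. Record $x[\ell^1],\dots,x[\ell^K]$ as candidates.
7. Return the candidate for which the oracle's answer plus the cost is least.

The parameter $K$ balances two errors. A larger $K$ represents the distributions more accurately. It also lets the schedule carry more information about $x$, which makes the charges less reliable.

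### 4.2 Reliability of the Charges

**Lemma 2.** Fix a schedule, a depth vector $u$, and any distribution $Q$ on texts. Then
$$\mathbb E\Big[Q(X[u])\,2^{\sum_iw_i(u_i)}\Big]\le1 .$$

*Proof.* Fix a generalized text $y$ with depth vector $u$. Generate a text by following the schedule, as follows. A step that takes word $i$ to a depth at most $u_i$ follows the path to $y_i$. Any other step draws the child from $P$, conditioned on the current generalized text. The process aborts if the current generalized text has probability zero.

Consider $x\triangleleft y$ with $P(x)>0$. The process produces $x$ with probability

$$2^{-\sum_i(w_i(h)-w_i(u_i))}=P(x)\,2^{\sum_iw_i(u_i)},$$

where the charges are those of $x$ and we used (3). These probabilities sum to at most 1. Multiply by $Q(y)$ and sum over all $y$ with depth vector $u$. □

We use this lemma through two functions of the text:

$$Z_1=\max_{\text{schedules},\,u}\Big(\sum_iw_i(u_i)-f(X[u])\Big),\qquad Z_2=\max_{\text{schedules}}\sum_i\big(w_i(h)-L\big)_+ .$$

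For $Z_1$, take $Q=P$ and sum over all schedules and all $u$. For $Z_2$, take $Q$ uniform and sum over all schedules and all $u\in\{0,h\}^m$. In this case $Q(X[u])\ge2^{-L|\{i:u_i=h\}|}$. We obtain

$$Z_1\preceq m\log B+m\log(h+1),\qquad Z_2\preceq m\log B+m. \tag{4}$$

The second lemma is the usual regret bound for multiplicative weights [12], arranged so that the costs need not be bounded.

**Lemma 3.** For every word $i$ and depth $j$,
$$\frac1T\sum_r\mathbb E_{z_i^r}\big[g_i^r+c_i\big]\le\frac1T\sum_rg_i^r(j)+c_i(j)+\frac LK .$$

*Proof.* Drop the index $i$, and let $\Psi_r=\sum_{j'}\exp(-\beta[rc(j')+\sum_{r'\le r}g^{r'}(j')])$. Since $0\le g^r\le L$, Hoeffding's lemma and Jensen's inequality give

$$\frac{\Psi_r}{\Psi_{r-1}}=\frac{\mathbb E_{z^r}e^{-\beta g^r}}{\mathbb E_{z^r}e^{\beta c}}\le\exp\Big(-\beta\,\mathbb E_{z^r}[g^r+c]+\frac{\beta^2L^2}{8}\Big).$$

Now $\Psi_0=h+1$, and $\Psi_T$ is at least its $j$-th term. The average regret is therefore at most $\frac{\ln(h+1)}{\beta T}+\frac{\beta L^2}8\le\frac LK$. □

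### 4.3 Proof of the Upper Bound

*Proof of Theorem 3.* We first bound $F$ at the output for shallow trees, then for deep trees. We then pass to real plausibility.

*Shallow trees.* Suppose $h\le\lceil\sqrt L\rceil$, and run Algorithm 1. In each round,

$$\big|g_i(j)-\min(w_i(j),L)\big|\le2h\eta .$$

If $\xi$ and $k$ were uniform, $\ell_i^k$ would have distribution $z_i$. So the chosen $\xi$ gives candidates of average cost at most $\sum_i\mathbb E_{z_i}c_i$.

For any $\xi$, the fraction of indices $k$ with $\ell_i^k\ge j$ is within $1/K$ of $z_i(j)+\dots+z_i(h)$. The function $g_i$ is nondecreasing, starts at 0 and is at most $L$. Hence $\frac1K\sum_kg_i(\ell_i^k)\le\mathbb E_{z_i}g_i+L/K$. Using (3) and $w_i(j)\le\min(w_i(j),L)+(w_i(h)-L)_+$, we get

$$\frac1K\sum_kF(x[\ell^k])\le\sum_i\mathbb E_{z_i}[g_i+c_i]+\frac{mL}K+Z_2+2mh\eta .$$

Let $y'=x[u]$ be any generalization of $x$. In each round, $\sum_ig_i(u_i)\le f(y')+Z_1+2mh\eta$. Average over the rounds and apply Lemma 3 with $j=u_i$. Step 7 loses at most $2\eta$ against the best candidate. So the output $y$ satisfies

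$$F(y)\le F(y')+Z_1+Z_2+m\Big(\frac{2L}K+6h\eta\Big)\quad\text{for all } y' \text{ with } x\triangleleft y'. \tag{5}$$

Here $L/K\le h$ and $\log B\le h\log\big(e(2+L/h^2)\big)$. Thus the last term of (5) and the bounds in (4) are all $O(m\gamma(h,L))$.

*Deep trees.* Suppose $h>\lceil\sqrt L\rceil$. Give each node $v$ the *band* $\lceil\log\mathrm{vol}(v)/\sqrt L\rceil$. Keep the root and each node whose band is smaller than its parent's. The kept nodes form a tree of height at most $\lceil\sqrt L\rceil$. Its leaves have volume 1, so they can be identified with the words.

Let $v^\circ$ be the nearest kept node at or above $v$, and define $y^\circ$ word by word. Give each kept ancestor $v'$ of $x_i$ the cost

$$\min\{c_i(x_i,v):\ v\text{ is }x_i\text{ or an ancestor of it, and }v^\circ=v'\}.$$

Run Algorithm 1 on the kept trees with these costs. Then release the generalization $y$ that attains the minima for its output.

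Let $F^\circ$ be the objective on the kept trees. For every generalization $y'$ of $x$, we have $F^\circ(y'^\circ)\le F(y')$. Also $F(y)=F^\circ(y^\circ)+f(y)-f(y^\circ)$. So (5) holds with the parameters of the kept trees and one more term,

$$Z_3=\max_{y:\,X\triangleleft y}\big(f(y)-f(y^\circ)\big).$$

A node $v$ has the same band as $v^\circ$, so $\mathrm{vol}(v)\ge2^{-\sqrt L}\mathrm{vol}(v^\circ)$. At each depth, at most $2^{\sqrt L}$ nodes therefore share a given $v^\circ$. With (1), this gives

$$\mathbb E\,2^{Z_3}\le\sum_yP(y^\circ)\le\big((h+1)2^{\sqrt L}\big)^mS .$$

That is, $Z_3\preceq m\sqrt L+2\log S$. For shallow trees, put $Z_3=0$.

*Real plausibility.* Let $Z$ be the total error in (5), including $Z_3$. Define $m\Gamma$ as the sum of $\log S$, the last term of (5), and the bounds on $Z_1,Z_2,Z_3$. Then $\Gamma=O(\gamma(h,L)+\log(h+1))$. By Lemma 1(b),

$$\begin{aligned}
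\rho(X,Y)-c(X,Y)&\ge f(X)-F(Y)-\Lambda(Y)\\
&\ge\varphi(X,Y')-c(X,Y')-Z-\Lambda(Y).
\end{aligned}$$

Apply (2) to the five variables $Z_1$, $Z_2$, $Z_3$, $\Lambda(Y)$ and $\rho'(X,Y')-\varphi(X,Y')$. This proves (a) and (b). For (c), combine Lemma 1(b) with $f(y')-f(y)\ge c(x,y)-c(x,y')-Z$, and apply (2) again.

Finally, Algorithm 1 is only run at heights $h\le\lceil\sqrt L\rceil$. It asks $T(mh+1)=O(mL^2\log(h+1)/h)=O(mL^2)$ queries. □

### 4.4 Complexity Analysis and Consequences

The objective in step 4 is piecewise constant in $\xi$, with at most $mh$ breakpoints, so sorting finds its minimum. Apart from the oracle, the sanitizer uses $m\log m\cdot\mathrm{poly}(h,L)$ arithmetic operations. For redaction ($h=1$) with an exact oracle, the proof gives the explicit bound $\Gamma\le2\log(L+2)+5$.

Varying the price recovers the whole trade-off between expected privacy and expected cost.

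**Corollary 1.** Suppose some sanitizer has $H(X\mid Y')=H$ and expected cost $\bar c$. Then there is a distribution on prices $\lambda\ge0$ such that running our sanitizer with cost $\lambda c$ gives $\mathbb E\,c(X,Y)\le\bar c$ and $H(X\mid Y)\ge H-m\Gamma$.

*Proof.* As $\lambda$ varies, our sanitizer realizes finitely many maps. Let $(H_j,\bar c_j)$ be their entropies and costs. By linear programming duality, the largest average of the $H_j$ over mixtures of cost at most $\bar c$ is

$$\inf_{\lambda\ge0}\max_j\big(H_j-\lambda\bar c_j+\lambda\bar c\big).$$

By Theorem 3(a), this is at least $H-m\Gamma$. In particular, such mixtures exist. Hiding the choice of $j$ cannot decrease conditional entropy. □

The sanitizer's model also need not be the true language.

**Corollary 2.** Suppose texts are drawn from $P^*$, which the reader knows, while the oracle describes $P$. Let $\kappa=\mathbb E_{P^*}\log(P^*(X)/P(X))$ be finite. Then the loss under $P^*$ is at most $\Gamma+4\kappa/m$.

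*Proof.* Take all expectations under $P^*$. By (1), $H(Y)\le\mathbb Ef(Y)+\log S$, so $H(X\mid Y)\ge H(X)-\mathbb Ef(Y)-\log S$. Any competitor has $H(X\mid Y')\le\mathbb E\,\varphi(X,Y')=H(X)+\kappa-\mathbb Ef(Y')$. By Jensen's inequality, $\mathbb E_{P^*}Z_j\le\log\mathbb E_P2^{Z_j}+\kappa$ for $j=1,2,3$. Now use $F(Y)\le F(Y')+Z$. □

## 5 A Matching Lower Bound

We now show that the loss in Theorem 3 is inherent in querying the model.

**Theorem 4 (Lower Bound).** There is an absolute constant $c_0>0$ with the following property. Fix $h\ge1$, $L\ge128$ and a function $M=2^{o(m)}$. For all large $m$, there are an ontology and a cost such that every randomized sanitizer with at most $M$ queries has loss at least $c_0\gamma(h,L)$ for some model and some oracle of accuracy $1/M$.

The queries may be adaptive and need not be generalizations of the input. Running time is unrestricted.

We construct a random model in which a secret rule hides text unusually well. A component of very small weight conceals this rule from the oracle. Section 5.1 gives the construction, Section 5.2 proves three lemmas about what queries reveal, and Section 5.3 completes the proof.

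### 5.1 The Hard Models

It suffices to prove a loss of $hJ/512$, for all integers $h,J\ge1$, using trees of height $h$ with $2^L$ leaves for some $L\le2h^264^J$. Indeed, for the parameters of the theorem, take

$$h'=\min\big(h,\lfloor\sqrt{L/128}\rfloor\big),\qquad J=\big\lfloor\log_{64}\big(L/(2h'^2)\big)\big\rfloor\ge1 .$$

Then $h'J=\Omega(\gamma(h,L))$.

From now on $h$ and $J$ are fixed and $m\to\infty$. We may assume $M\ge m$. Define $G$ by $\log G=m^{2/3}(\log M)^{1/3}$. Then

$$G=2^{o(m)},\qquad G=M^{\omega(1)},\qquad(\log G)^2/m=\omega(\log M). \tag{6}$$

**Words and costs.** A *block* is a dyadic interval $I\subseteq[0,h)$ of length $|I|=2^{-j}$, with $0\le j<J$. Note that $\sum_I|I|=hJ$. The *letters* of such a block have $s_I=64^{j+1}h$ bits. One bit is a sign, $+1$ or $-1$. A *row* $a^I$ consists of $m$ letters.

One row for each block determines a text. Word $i$ has $h$ segments. To form segment $k$, start at $I=[k-1,k)$ and read the letter $a_i^I$. Move to the right half of $I$ if its sign is $+1$, and to the left half otherwise. Stop after reading $J$ letters. Let $e_{ik}$ be the left endpoint of the interval reached.

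The hypernyms of a word are its prefixes of whole segments. The trees have height $h$, and a word has at most $2h^264^J$ bits. Each hidden letter from block $I$ costs $s_I/4$ if its sign is $+1$, and $3s_I/4$ otherwise.

A *pattern* $q$ specifies some of the letters of a row. We identify it with the set of rows that match it. Write $n(q)$ for the number of specified letters and $b(q)$ for the sum of their signs.

A generalized text $y$ determines a pattern $y^I$ in each block, because the signs show which block each visible letter came from. The event $X\triangleleft y$ holds exactly when every row $a^I$ matches $y^I$. We draw the rows independently from distributions $P_I$, so

$$P(y)=\prod_IP_I(y^I).$$

**The secret.** Put $\pi_I=1/(16s_I)\le2^{-10}$. The sum of all $\pi_I$ is less than $1/2$. Independently for each word $i$, let $\tau_i$ be the midpoint of block $I$ with probability $\pi_I$, and let $\tau_i=0$ with the remaining probability.

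Position $i$ is *open* in $I$ if $\tau_i$ is at most the left endpoint of $I$. It is *half-open* if $\tau_i$ is the midpoint of $I$. A letter of a row is *free* if its position is open, or if its position is half-open and its sign is $+1$.

Two rows are in the same *class* if they have the same free positions and agree elsewhere. Let $\mu_C$ be the uniform distribution on a class $C$, and let $U$ be the uniform distribution on all rows.

**The row distributions.** We omit the subscript $I$ when the block is clear. Set

$$\sigma=\Pr[i\text{ is open}]+\frac\pi2\in\Big[\frac12,1\Big],\qquad\theta=\frac1{32\sigma}\le\frac1{16},$$

$$N=2^{s|I|m/2},\qquad N'=N^\sigma\,2^{-|I|m/256}\,G^{-9}.$$

Given $\tau$, and independently for each block, draw a Poisson number of *clusters* with mean $N/N'$. Each cluster independently picks the class $C$ of a uniform row. It then places an independent Poisson number of points, with mean $N'\mu_C(a)$, on each row $a$. Let $\Phi$ count the points of all clusters. Then $\mathbb E[\Phi\mid\tau]=NU$.

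Let $R$ be the distribution on rows whose letters are independent, each with probability proportional to $2^{-\theta\cdot\mathrm{sign}}$. Define the measures

$$W=\Phi+\frac NGR,\qquad\overline W=NU+\frac NGR,\qquad P_I=\frac W{|W|},$$

where $|W|$ is the total mass. The measure $\overline W$ does not depend on $\tau$. Call a pattern *heavy* if $\overline W(q)\ge G^3$, and *light* otherwise.

**The oracle.** Put $\widehat W(q)=\overline W(q)$ for heavy $q$, and $\widehat W(q)=W(q)$ for light $q$. The *ideal answer* to a query $y$ is $-\sum_I\log(\widehat W_I(y^I)/N_I)$. The oracle returns the ideal answer if it is within $1/M$ of $f(y)$, and returns $f(y)$ otherwise. It therefore has accuracy $1/M$.

### 5.2 What the Queries Reveal

For a pattern $q$, define

$$\psi(q)=s\cdot\#\{i\text{ open}:q_i\text{ is specified}\}+(s-1)\cdot\#\{i\text{ half-open}:q_i\text{ has sign }{+1}\}.$$

Every class satisfies $\mu_C(q)\le2^{-\psi(q)}$. Call $q$ *regular* for $\tau$ if $\psi(q)\ge\mathbb E_\tau\psi(q)-\log G$. By Hoeffding's inequality and (6), a fixed pattern is irregular with probability at most

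$$\exp\big(-2(\log G)^2/(ms^2)\big)=M^{-\omega(1)}. \tag{7}$$

The first lemma says that a single cluster is negligible on any regular pattern. This is the purpose of the component $R$.

**Lemma 4.** For every regular $q$ and every class $C$, we have $N'\mu_C(q)\le G^{-7}\max(1,\overline W(q))$.

*Proof.* Write $n=n(q)$ and $b=b(q)$. Since $s\pi/2=\sigma\theta$,

$$\mathbb E_\tau\psi(q)=sn\Big(\sigma-\frac\pi2\Big)+(s-1)\pi\frac{n+b}2\ \ge\ \sigma(sn+\theta b)-\pi n .$$

On the other hand,

$$-\log R(q)=sn+\theta b+n\log\cosh(\theta\ln2), \tag{8}$$

and $0\le\log\cosh(\theta\ln2)\le\theta^2/2\le1/512$. Hence $\mathbb E_\tau\psi(q)\ge-\sigma\log R(q)-n/256$.

If $n\le|I|m$, this gives $N'2^{-\psi(q)}\le G^{-8}(NR(q))^\sigma$. The claim follows because $\sigma\le1$ and $NR(q)\le G\,\overline W(q)$.

If $n>|I|m$, then $\mathbb E_\tau\psi(q)\ge sn(\sigma-\pi/2)\ge\sigma\log N$. So $N'2^{-\psi(q)}\le G^{-8}$. □

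**Lemma 5.** With probability $1-o(1)$, every regular heavy pattern in every block satisfies $|W(q)-\overline W(q)|\le\overline W(q)/G$. In that event, $|W|=N(1+O(1/G))$.

*Proof.* Fix $\tau$ and such a pattern $q$. Let $D=G^{-7}\overline W(q)$. For the class $C$ of a random cluster, $\nu=N'\mu_C(q)$ is at most $D$ by Lemma 4. The construction gives

$$\ln\mathbb E\,e^{\zeta\Phi(q)}=\frac N{N'}\,\mathbb E\big[\exp(\nu(e^\zeta-1))-1\big].$$

Let $|\zeta|\le1/(2(1+D))$. Applying $e^z\le1+z+z^2$ for $|z|\le1$ twice bounds the right side by

$$\zeta NU(q)+4(1+D)\overline W(q)\zeta^2 .$$

Take $\zeta=\pm1/(8G(1+D))$. By Markov's inequality, the stated deviation is exceeded with probability at most

$$2\exp\Big(-\frac{\overline W(q)}{16G^2(1+D)}\Big)\le2e^{-G/32}.$$

There are only $2^{O(m)}$ patterns, so a union bound proves the first claim. The second is the case of the pattern with no specified letters, which is regular and heavy. □

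Fix a deterministic sanitizer, and run it on $X$ with ideal answers. The *inspected* patterns of block $I$ are the row $a^I$, the pattern $X^I$, and the patterns of the queries and of the output. There are at most $M+3$ of them. The row $a^I$ is light, since (8) gives $\overline W(a^I)\le2$.

Let $\Omega_I$ be the union of the light inspected patterns. The *transcript* consists of all the rows $a^I$ and the restriction of each $\Phi_I$ to $\Omega_I$. It determines the run.

We compare this run with a *null experiment*. There, the rows $a^I$ are uniform. Each $\Phi_I$ has an independent Poisson number of points with mean $NU(a)$ on every row $a$, plus one point on $a^I$. The blocks are independent, and $\tau$ is independent of everything else.

**Lemma 6.** The joint distribution of $\tau$ and the transcript is within $o(1)$, in total variation, of its distribution in the null experiment. In both experiments, with probability $1-o(1)$, all inspected patterns are regular and $\Phi_I(\Omega_I)\le G^4$ for all $I$.

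*Proof.* In the null experiment, the inspected patterns are independent of $\tau$. By (7), they are all regular with probability $1-o(1)$. Each newly inspected light pattern uncovers at most $G^3$ new Poisson points in conditional expectation. Thus

$$\mathbb E_{\rm null}\,\Phi(\Omega)\le1+(M+3)G^3. \tag{9}$$

By (6), the second assertion holds in the null experiment. It remains to prove the first assertion.

Given $\tau$, the pair $(\Phi,a)$ in a block has probability $\Pr[\Phi\mid\tau]\,W(a)/|W|$. Replace this by $\Pr[\Phi\mid\tau]\,\Phi(a)/N$, which is also a probability distribution. In the event of Lemma 5,

$$\sum_a\Big|\frac{W(a)}{|W|}-\frac{\Phi(a)}N\Big|=O(1/G).$$

So the replacement changes the distribution by $o(1)$. The null experiment has the same form, $\Pr_0[\Phi]\,\Phi(a)/N$, where $\Pr_0$ is the law of independent Poisson counts with means $NU(\cdot)$.

Now fix a transcript, and fix $\tau$ for which all its inspected patterns are regular. The transcript occurs exactly when the rows take their recorded values and, in each block, $\Phi$ agrees on $\Omega$ with the recorded counts $\chi$. The factor $\Phi(a)/N=\chi(a)/N$ is the same in both experiments. We therefore only need to compare the probabilities of $\Phi|_\Omega=\chi$.

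By Lemma 4, every class has $N'\mu_C(\Omega)\le\varepsilon$, where $\varepsilon=(M+3)G^{-4}$. Sort the clusters by the points they place in $\Omega$. The numbers of clusters of the different sorts are independent Poisson variables. For $a'\in\Omega$, the clusters that place exactly one point in $\Omega$, on the row $a'$, have mean number

$$\frac N{N'}\,\mathbb E\big[N'\mu_C(a')e^{-N'\mu_C(\Omega)}\big]\ge e^{-\varepsilon}NU(a').$$

The clusters that place any point in $\Omega$ have mean number at most $NU(\Omega)$. Counting only the outcomes in which no cluster places two points in $\Omega$, we get

$$\Pr[\Phi|_\Omega=\chi\mid\tau]\ \ge\ e^{-NU(\Omega)}\prod_{a'\in\Omega}\frac{(e^{-\varepsilon}NU(a'))^{\chi(a')}}{\chi(a')!}\ =\ e^{-\varepsilon\chi(\Omega)}\,\Pr\nolimits_0[\Phi|_\Omega=\chi].$$

Multiply over the blocks, and sum over $\tau$ and the transcripts. The total variation distance is at most the null probability of an irregular inspected pattern, plus $\varepsilon\sum_I\mathbb E_{\rm null}\Phi_I(\Omega_I)$. By (9), the second term is $O(M^2/G)=o(1)$. □

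### 5.3 Proof of the Lower Bound

*Proof of Theorem 4.* We compare two values, each averaged over the random model.

*A good event.* First let the querying sanitizer be deterministic. By Lemmas 5 and 6, the following hold together with probability $1-o(1)$:

- the event of Lemma 5 occurs, and all inspected patterns are regular;
- $\Phi_I(a^I)\ge1$ and $\Phi_I(\Omega_I)\le G^4$ for all $I$;
- $\big|n(X^I)-|I|m\big|\le m^{2/3}$ and $|b(X^I)|\le m^{2/3}$ for all $I$.

The last item holds in the null experiment because the words are independent, each reads from $I$ with probability $|I|$, and signs are uniform.

In this good event, the ideal answers are within $O(1/G)$ of the truth. The run with the actual oracle is therefore the run with ideal answers. Moreover, every inspected pattern satisfies

$$\log W(q)\le s\big(|I|m/2-n(q)\big)_++\theta\,|b(q)|+o(m). \tag{10}$$

For heavy $q$, this follows from $W(q)\le2\overline W(q)$ and (8). For light $q$, it follows from $W(q)\le G^4+G^3$.

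*The querying sanitizer has value at most $o(m)$.* By Lemma 1(a), its value is at most $\mathbb E[\varphi(X,Y)-c(X,Y)]$. This expression is an average over the sanitizer's coins. Our estimates are uniform over deterministic sanitizers, so it is enough to treat those.

In the good event, $W_I(X^I)\ge1$, so $\varphi(X,Y)\le\sum_I\log W_I(Y^I)$. Fix a block, and write $n=n(Y^I)$, $b=b(Y^I)$ and $d=\min(n,|I|m-n)$. The signs of $X^I$ sum to $o(m)$, so $|b|\le d+o(m)$. The hidden letters of this block cost

$$\frac s2(|I|m-n)+\frac s4\,b+o(m).$$

By (10), the block contributes at most

$$-\frac s2\,d+\Big(\theta+\frac s4\Big)|b|+o(m)\le o(m).$$

Outside the good event, use $\varphi-c\le mL+(f(X)-mL)_+$. There are at most $2^{mL}$ texts, so $\Pr[f(X)>mL+r]\le2^{-r}$, and the last term has mean at most 2. The average value is therefore at most $o(m)$.

*A sanitizer that knows $\tau$ does better.* Let $Y^*$ hide segment $k$ of word $i$ exactly when $\tau_i\le e_{ik}$. Since $e_{ik}$ increases with $k$, the hidden segments form a suffix, as required.

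Every segment that contains a free letter is hidden. A segment with no free letter can be read off the classes of the rows. So for fixed $\tau$, the classes determine $Y^*$.

A row drawn from the $\Phi$ part of $W$ lies in the class of one of the clusters. The $R$ part has relative weight $O(1/G)$ in the event of Lemma 5. By Jensen's inequality, the class of $a^I$ thus has average entropy at most $\log(N_I/N_I')+o(m)$. Next, (10) applied to $X^I$ shows that $f(X)\ge\sum_I\log N_I-o(m)$ in the good event, and $f(X)\ge0$ always. Since $Y^*$ is a function of $X$, we obtain on average

$$H(X\mid Y^*)=H(X)-H(Y^*)\ \ge\ \sum_I\log N'_I-o(m)=m\sum_I|I|\Big(\frac{s_I\sigma_I}2-\frac1{256}\Big)-o(m). \tag{11}$$

By Lemma 6, we may compute the average cost of $Y^*$ in the null experiment, with error $o(m)$. There, word $i$ reads from $I$ with probability $|I|$, independently of $\tau_i$ and $a_i^I$. The letter it reads can be hidden in only three ways:

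| Case | Probability | Mean cost |
|---|---|---|
| $i$ is open | $\sigma-\pi/2$ | $s/2$ |
| $i$ is half-open and the sign is $+1$ | $\pi/2$ | $s/4$ |
| $\tau_i$ is the midpoint of a block strictly inside $I$ | at most $\pi\sum_{j\ge1}(2/64)^j=\pi/31$ | at most $3s/4$ |

Since $s\pi=1/16$, the expected cost of this letter is at most

$$\frac{s\sigma}2-\frac1{128}+\frac3{1984}\le\frac{s\sigma}2-\frac1{160}.$$

Together with (11), this gives $Y^*$ an average value of at least

$$mhJ\Big(\frac1{160}-\frac1{256}\Big)-o(m).$$

Since $\frac1{160}-\frac1{256}>\frac1{512}$, the average loss of the querying sanitizer exceeds $hJ/512$ for large $m$. Some model, with its oracle, attains at least the average. □

## 6 Conclusion

Near-optimal generalization does not require independent words. With access to the probabilities of generalized texts, a linear number of queries brings a sanitizer within $O(\gamma(h,L))$ bits per word of the best trade-off between expected uncertainty and additive cost, for $h\le2^{\sqrt L}$. This holds against a reader who knows both the language and the algorithm. In the worst case, subexponentially many queries of subexponential precision cannot improve the order of that loss.

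Several limits should be kept in mind. Like t-plausibility itself, our measure concerns the text as a whole. Theorem 3(c) protects large groups of words, but its additive term is too large to certify one designated word. The bounds are informative when terms carry many bits. For redacting passages of up to 254 bits with an exact oracle, the loss is at most 21 bits per passage, while for single dictionary words our constants are too large to be useful. We also assume that the oracle stays close to one distribution on all queries. A trained masked language model need not do so, and we report no experiments.

The lower bound concerns this form of access to the model. A model with usable internal structure can allow more, as Theorem 2 shows. It would be useful to know which structures beyond hidden Markov models permit a fixed threshold, and whether they also permit a near-optimal guarantee for every individual word.

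## References

[1] B. Anandan, C. Clifton, W. Jiang, M. Murugesan, P. Pastrana-Camacho, and L. Si. t-Plausibility: Generalizing words to desensitize text. *Transactions on Data Privacy*, 5:505–534, 2012.

[2] B. Anandan and C. Clifton. Significance of term relationships on anonymization. In *IEEE/WIC/ACM International Conferences on Web Intelligence and Intelligent Agent Technology*, pages 253–256, 2011.

[3] N. Anari, R. Gao, and A. Rubinstein. Parallel sampling via counting. arXiv:2408.09442, 2024.

[4] B. Axelrod, Y. P. Liu, and A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. In *SODA*, 2020.

[5] F. Bach. Submodular functions: from discrete to continuous domains. *Mathematical Programming*, 175:419–459, 2019.

[6] R. E. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Transactions on Information Theory*, 18(4):460–473, 1972.

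[7] V. T. Chakaravarthy, H. Gupta, P. Roy, and M. K. Mohania. Efficient techniques for document sanitization. In *CIKM*, pages 843–852, 2008.

[8] A. Cohen. Attacks on deidentification's defenses. In *USENIX Security Symposium*, 2022.

[9] I. Dumer, D. Micciancio, and M. Sudan. Hardness of approximating the minimum distance of a linear code. *IEEE Transactions on Information Theory*, 49(1):22–37, 2003.

[10] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87, 1970.

[11] M. El Halabi and S. Jegelka. Optimal approximation for unconstrained non-submodular minimization. In *ICML*, 2020.

[12] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[13] S. Fujishige. Polymatroidal dependence structure of a set of random variables. *Information and Control*, 39(1):55–72, 1978.

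[14] D. Hammer, A. Romashchenko, A. Shen, and N. Vereshchagin. Inequalities for Shannon entropy and Kolmogorov complexity. *Journal of Computer and System Sciences*, 60(2):442–464, 2000.

[15] P. Lison, I. Pilán, D. Sánchez, M. Batet, and L. Øvrelid. Anonymisation models for text data: State of the art, challenges and future directions. In *ACL-IJCNLP*, pages 4188–4203, 2021.

[16] L. Massny, R. Bitar, F. Ye, and S. El Rouayheb. The right to be forgotten under correlation: Privacy-utility tradeoffs. arXiv:2610.17088, 2026.

[17] J. Patarin. The "coefficients H" technique. In *Selected Areas in Cryptography*, 2008.

[18] I. Pilán, B. Manzanares-Salor, D. Sánchez, and P. Lison. Truthful text sanitization guided by inference attacks. arXiv:2412.12928, 2024.

[19] D. Sánchez and M. Batet. C-sanitized: A privacy model for document redaction and sanitization. *Journal of the Association for Information Science and Technology*, 67(1):148–163, 2016.

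[20] L. Sankar, S. R. Rajagopalan, and H. V. Poor. Utility-privacy tradeoffs in databases: An information-theoretic approach. *IEEE Transactions on Information Forensics and Security*, 8(6):838–852, 2013.

[21] R. Staab, M. Vero, M. Balunović, and M. Vechev. Beyond memorization: Violating privacy via inference with large language models. In *ICLR*, 2024.

[22] Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6):1715–1737, 2011.

[23] R. C.-W. Wong, A. W.-C. Fu, K. Wang, and J. Pei. Minimality attack in privacy preserving data publishing. In *VLDB*, pages 543–554, 2007.

[24] F. Ye, H. Cho, and S. El Rouayheb. Mechanisms for hiding sensitive genotypes with information-theoretic privacy. arXiv:2007.05139, 2020.

[25] J. Ziv. On universal quantization. *IEEE Transactions on Information Theory*, 31(3):344–347, 1985.
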